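# Optimal Query-Level Stability in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how stable an accurate ranking algorithm can be when a whole training query is changed. Existing query-level stability bounds do not improve as more documents are judged per query, and no analysis says how queries of different sizes should be counted. We show that, at excess risk $\alpha$, a query with $n$ judged associates is worth

$$w(n)=\min\Big\{\frac{\alpha n}{d},\ \alpha\sqrt{\frac nd},\ \frac{\alpha}{hd},\ 1\Big\},$$

where $d$ is the complexity of the ranking model and $h$ measures how much queries differ. For arbitrary query sizes $n_1,\dots,n_r$, the best stability coefficient is $1/\sum_i w(n_i)$ up to logarithmic factors, in the range where it is below $\alpha$. For the pairwise hinge loss, we prove this for kernel models with every $h$, and for boosted ensembles over every VC class when $h=0$ or $h\ge4\alpha$. The upper bound is a general reduction that covers pointwise, pairwise and listwise losses. The lower bound holds for all algorithms. We also show that no size-based reweighting of Ranking SVM or IRSVM is optimal in general, and we give a convex program that is optimal up to a factor $O(\sqrt{\log(1/\alpha)})$.

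## 1. Introduction

Training data for learning to rank have two layers. Queries are sampled first. Each query then brings a number of *associates*, which are judged documents, document pairs or document lists. This number can differ between queries by orders of magnitude, yet a ranking model is evaluated by its average performance over queries.

Lan et al. (2008) introduced query-level stability for this setting. It is the largest change in loss that one training query can cause, and it bounds the gap between training and test performance. They proved a coefficient of order $1/(\lambda r)$ for IRSVM, which gives equal weight to its $r$ training queries and has regularization parameter $\lambda$. They obtained a weaker bound for Ranking SVM, which weights a query by its number of pairs. They asked for results on RankBoost and on other approaches to ranking, and for new algorithms derived from the theory.

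Behind these questions is a more basic one: *what is the best query-level stability that any accurate algorithm can have on a given collection of queries?* The bound for IRSVM is the same for one pair per query as for a million. Additional judgments make a query more reliable, but they also give it more ways to influence the model, and stability is required on every training set, however atypical.

We show that the answer is the reciprocal of $\sum_i w(n_i)$, with $w$ as in the abstract. When queries resemble each other, $w$ has three regimes:

- Below $n=d$, the worth of a query is **linear** in its size, which is how Ranking SVM counts.
- Beyond that, it grows as the **square root** of the size.
- Eventually it is **constant**, which is how IRSVM counts.

Differences between queries lower the level at which the growth stops.

The paper makes four contributions.

1. A reduction turns any learner that is stable in one associate into a learner that is stable in one query, with coefficient $\tilde O(1/\sum_i w(n_i))$ (Theorems 1 and 2).
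2. A matching lower bound is proved for all algorithms and all query sizes (Theorem 3).
3. The two results are applied to the RankBoost model class, including listwise losses for the upper bound (Theorem 4).
4. For kernel models, all size-weighted SVMs are shown to be suboptimal by a polynomial factor, and a nearly optimal convex program is derived (Theorems 5 and 6).

## 2. Previous Work

### 2.1. Learning to Rank

Ranking SVM (Herbrich et al., 1999; Joachims, 2002), IRSVM (Cao et al., 2006) and RankBoost (Freund et al., 2003) are pairwise methods, and ListNet (Cao et al., 2007) is a listwise method. After Lan et al. (2008), Chen et al. (2010) gave two-layer Rademacher bounds, and Tewari and Chaudhuri (2015) studied the effect of list length on generalization. These works bound the generalization error. They do not determine which stability coefficients are attainable.

### 2.2. Stability Theory

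Uniform stability is due to Bousquet and Elisseeff (2002). The generalization bounds it implies were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020). Shalev-Shwartz et al. (2010) stabilize arbitrary learners by subsampling. Soloff et al. (2024) show that bagging gives stability on average over the deleted point. Chakraborty et al. (2026) study trade-offs between stability and accuracy in estimation.

The closest result on attainable stability is that of Dagan and Feldman (2020), which builds on Dwork and Feldman (2018). For binary classification with VC dimension $d$ and $r$ single examples, the optimal coefficient is $\tilde\Theta(d/(\alpha r))$. This is the case $n_i=1$ of our law.

For identical queries of size $n$, their learner can be run on one associate per query, which gives each query a worth of about $\alpha/d$. Subsampling whole queries gives $\min\{1,\alpha^2n/d\}$. At $n=d=1/\alpha$ both equal $\alpha^2$, whereas the optimum is $\alpha$.

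### 2.3. User-level Privacy

User-level differential privacy also limits the influence of a group of examples (Levy et al., 2021; Lowy, 2026). Ghazi et al. (2023a) show that regularized risk minimization has sensitivity smaller by a factor of about $\sqrt n$ on typical data. Ghazi et al. (2023b) give a general reduction from item-level to user-level privacy that gains a factor of about $\sqrt n$ for identically distributed users. We borrow their idea of checking all small sets of deletions. For stability, the gain turns out to be as large as $n$, which requires a different analysis.

Weights that are capped according to the precision of each user appear in the private mean estimator of Cummings et al. (2022). Lipschitz extension (McShane, 1934) was used for privacy by Kasiviswanathan et al. (2013) and Bassily et al. (2014).

## 3. Probabilistic Formulation for Ranking

We use the two-layer model of Lan et al. (2008). Let $\mathcal X$ be the space of query-document feature vectors. An associate $z\in\mathcal Z$ consists of at most $m$ elements of $\mathcal X$ and their ground truth. All sample spaces are taken to be countable, to avoid questions of measurability.

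Each query $q$ has a distribution $D_q$ on $\mathcal Z$. The sizes $n_1,\dots,n_r$ are arbitrary and fixed in advance. The queries $q_1,\dots,q_r$ are i.i.d., and $S_i$ consists of $n_i$ independent draws from $D_{q_i}$. An algorithm maps $S=(S_1,\dots,S_r)$ to a scoring function $f_S:\mathcal X\to\mathbb R$. Thus it sees a query through its associates.

For an associate-level loss $l\ge0$, the expected query-level loss, the empirical query-level loss and the query-level risk are

$$L(f;q)=E_{z\sim D_q}l(f;z),\qquad \hat L_i(f)=\frac1{n_i}\sum_{z\in S_i}l(f;z),\qquad R(f)=E_qL(f;q).$$

The *excess risk* of an algorithm relative to a class $\mathcal F$ is $E\,R(f_S)-\inf_{f\in\mathcal F}R(f)$.

A query distribution has *heterogeneity at most $h$* if $\mathrm{TV}(D_q,D_{q'})\le h$ for all $q,q'$, where TV is total variation distance. The case $h=1$ is the unrestricted model, and $h=0$ means that all queries have the same distribution.

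We assume that, on $[0,1]$-valued functions, $l$ is bounded, is convex in $f$, and satisfies

$$|l(f;z)-l(f';z)|\le\max_{x\in z}|f(x)-f'(x)|.\tag{1}$$

All three approaches to ranking are covered.

**(a) Pointwise case.** The absolute loss $|f(x)-y|$ with $y\in\{0,1\}$ satisfies (1).

**(b) Pairwise case.** For $z=(x,x',y)$ with $y=\pm1$, the hinge loss
$$l(f;z)=\tfrac12\big(1-y(f(x)-f(x'))\big)_+$$
satisfies (1). So does the exponential loss of RankBoost after division by $2e$.

**(c) Listwise case.** The top-one cross entropy of ListNet satisfies (1) after division by 2 (Tewari & Chaudhuri, 2015).

## 4. Stability Theory for Queries of Arbitrary Size

We first define stability at the two layers.

**Definition 1.** An algorithm has *query-level stability $\tau$* if $|l(f_S;z)-l(f_{S'};z)|\le\tau$ for all $z$ and all training sets $S,S'$ that differ in one block $S_i$. We write $\tau^*(\alpha,h)$ for the infimum of $\tau$ over algorithms that have excess risk at most $\alpha$ for every query distribution of heterogeneity at most $h$.

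Stability is required on **all** training sets. Heterogeneity enters only the accuracy requirement.

Definition 1 agrees with leave-one-query-out stability up to a factor 2. A replacement can be compared through a deletion, and a deleted block can be filled with a fixed dummy block. Exchanging $S_i$ with an independent copy gives the usual consequence:

$$\big|E[R(f_S)-\hat L_i(f_S)]\big|\le\tau\quad\text{for every }i.\tag{2}$$

Hence $\tau\le\alpha$ is the range in which stability certifies generalization at the target accuracy.

**Definition 2.** Let $0<\alpha\le1$. A *$(k,\alpha)$-learner* for $\mathcal F$ is a map $A:\mathcal Z^k\to[0,1]^{\mathcal X}$ with two properties.

1. Replacing one input associate changes each score by at most $\alpha$.
2. On $k$ independent draws from any distribution on $\mathcal Z$, its expected loss under that distribution exceeds the best in $\mathcal F$ by at most $\alpha$.

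For a complexity parameter $d>0$, put

$$w_{d,h}(n)=\min\Big\{\frac{\alpha n}{d},\ \alpha\sqrt{\frac nd},\ \frac{\alpha}{hd},\ 1\Big\},\qquad W_{d,h}=\sum_{i=1}^rw_{d,h}(n_i).\tag{3}$$

The third term is omitted when $h=0$.

### 4.1. Upper Bound

The reduction rests on two different bounds for a subsampled learner: one on its largest response to a deletion, and one on its mean square response.

Fix a $(k,\alpha)$-learner $A$, associates $z_1,\dots,z_N$ and a point $x\in\mathcal X$. For $P\subseteq[N]$, let $U(P)$ be the average of $A(z_{t_1},\dots,z_{t_k})(x)$ over all ordered $k$-tuples of distinct elements of $P$. The last inequality below is a form of the bagging bound of Soloff et al. (2024).

**Lemma 1.** *Let $|P|=s\ge2k$ and $\delta_t=U(P)-U(P\setminus\{t\})$. Then*

$$\sum_{t\in P}\delta_t=0,\qquad|\delta_t|\le\frac{\alpha k}s,\qquad\frac1s\sum_{t\in P}\delta_t^2\le\frac k{s^2}.$$

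*Proof.* Let $Y\in[0,1]$ be the output of $A$ at $x$ on a uniformly random tuple from $P$. Let $J_t$ indicate that the tuple contains $t$, and put $p=k/s\le1/2$. Then

$$\delta_t=p\,\big(E[Y\mid J_t=1]-E[Y\mid J_t=0]\big).$$

Take a uniform tuple containing $t$, and replace $t$ by a uniform element of $P$ outside the tuple. The result is a uniform tuple avoiding $t$. Therefore $|\delta_t|\le p\alpha$.

Next, let $c_t=\mathrm{Cov}(Y,J_t)=(1-p)\delta_t$. Since $\sum_tJ_t=k$, we have $\sum_tc_t=0$. It follows that

$$\mathrm{Var}\Big(\sum_tc_tJ_t\Big)=p(1-p)\frac s{s-1}\sum_tc_t^2\le p\sum_tc_t^2 .$$

By the Cauchy-Schwarz inequality,
$$\sum_tc_t^2=\mathrm{Cov}\Big(Y,\sum_tc_tJ_t\Big)\le\frac12\Big(p\sum_tc_t^2\Big)^{1/2}.$$
Thus $\sum_tc_t^2\le p/4$, and so $\sum_t\delta_t^2\le p$. □

We begin with queries of equal size.

**Theorem 1.** *Suppose that $\mathcal F$ has a $(k,\alpha)$-learner. Let all $r$ queries have size $n$, where $rn\ge64k$ and $n\ge\Lambda\ge\log_2(9mr/\alpha)$. For every $h\in[0,1]$ there is an algorithm with query-level stability*

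$$\tau=\frac{128}r\left[1+\sqrt{\frac{k\Lambda}n}+\alpha k\Big(h+\frac\Lambda n\Big)\right]\tag{4}$$

*whose excess risk is at most $2\alpha+\alpha h^2k/r$ whenever the heterogeneity is at most $h$.*

*Proof.* Put $\tau_0=\tau/2$ and $N=\lfloor rn/8\rfloor$, so that $N\ge rn/16\ge4k$. Call $T\subseteq[r]$ *small* if $1\le|T|\le r/64$. For small $T$ we have $n|T|\le N/4$. The proof has three steps.

**1) Construct the algorithm and bound its stability.**

Draw labels $I=(I_1,\dots,I_N)$ independently and uniformly from $[r]$. If some label occurs more than $n$ times, we say that $I$ *overflows* and set $G_I(S)\equiv0$.

Otherwise, let $z_t$ be the next unused associate of $S_{I_t}$, for $t=1,\dots,N$. Fix $x$, and write $U_S$ for the function $U$ built from this pool. Let $B_T=\{t:I_t\in T\}$. Call $S$ *good for $(I,x)$* if

$$|U_S([N])-U_S([N]\setminus B_T)|\le\tau_0|T|\quad\text{for all small }T.\tag{5}$$

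Let $\mathrm{dist}(S,S')$ be the number of blocks in which $S$ and $S'$ differ. If both are good, then

$$|U_S([N])-U_{S'}([N])|\le\tau\,\mathrm{dist}(S,S').\tag{6}$$

Indeed, let $T$ be the set of blocks in which they differ. If $T$ is small, the two pools agree outside $B_T$, and we apply (5) twice. If $|T|>r/64$, the right side of (6) exceeds 1.

Define the Lipschitz extension

$$G_I(S)(x)=\min\Big\{1,\ \inf_{S'\text{ good for }(I,x)}\big[U_{S'}([N])+\tau\,\mathrm{dist}(S,S')\big]\Big\},$$

with $\inf\emptyset=\infty$. This value lies in $[0,1]$ and changes by at most $\tau$ when one block changes. By (6), it equals $U_S([N])$ when $S$ is good.

The algorithm outputs $f_S=E_I\,G_I(S)$. By (1), it has query-level stability $\tau$ on all training sets.

**2) Show that a random training set is good.**

Condition on the queries, and write $D_i=D_{q_i}$ and $\bar D=\frac1r\sum_iD_i$. For the analysis, extend every $S_i$ to an infinite i.i.d. sequence, so that the pool is defined even if $I$ overflows. The pairs $(I_t,z_t)$ are then i.i.d., and $z_t\sim\bar D$.

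We use the Chernoff bound $\Pr(X\ge u)\le2^{-u}$, valid for binomial $X$ and $u\ge6EX$. It shows that overflow has probability at most $r2^{-n}\le r2^{-\Lambda}$.

Fix $x$ and a small $T$. Given the pool, the events $\{t\in B_T\}$ are independent, with probabilities

$$\pi(z_t)=\frac{\sum_{i\in T}D_i(z_t)}{\sum_{i=1}^rD_i(z_t)}.$$

Independently for each $t$, couple this event maximally with an event $\{t\in\tilde B\}$ of conditional probability $|T|/r$. Then $\tilde B$ is independent of the pool. Without conditioning on the pool, the events $\{t\in B_T\triangle\tilde B\}$ are independent, and each has probability

$$\sum_z\bar D(z)\Big|\pi(z)-\frac{|T|}r\Big|=\frac{|T|}r\Big\|\frac1{|T|}\sum_{i\in T}D_i-\bar D\Big\|_1\le\frac{2h|T|}r .$$

Thus $E|B_T\triangle\tilde B|\le hn|T|/4$, and also $E|\tilde B|\le n|T|/8$. Except with probability $2\cdot2^{-\Lambda|T|}$,

$$|\tilde B|\le n|T|\quad\text{and}\quad|B_T\triangle\tilde B|\le(2hn+\Lambda)|T|.\tag{7}$$

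If (7) holds and there is no overflow, then $|B_T\cup\tilde B|\le N/2$. Compare both complements with $[N]\setminus(B_T\cup\tilde B)$, deleting one element at a time. Lemma 1 gives

$$|U_S([N]\setminus B_T)-U_S([N]\setminus\tilde B)|\le\frac{2\alpha k}N(2hn+\Lambda)|T|\le\frac{\alpha k|T|}r\Big(64h+\frac{32\Lambda}n\Big).\tag{8}$$

Now condition on the pool and on $|\tilde B|=j\le n|T|$. The set $\tilde B$ can be generated by $j$ successive uniform deletions. By Lemma 1, the values of $U_S$ along these deletions form a martingale. Its increments are at most $b=2\alpha k/N$ in absolute value, and its conditional variances sum to at most $v=4kn|T|/N^2$.

By the inequality of Freedman (1975), such a martingale moves by more than $\sqrt{2vu}+2bu/3$ with probability at most $2e^{-u}$. Taking $u=\Lambda|T|$, we obtain, except with that probability,

$$|U_S([N])-U_S([N]\setminus\tilde B)|\le\frac{|T|}r\Big(46\sqrt{\frac{k\Lambda}n}+\frac{22\alpha k\Lambda}n\Big).\tag{9}$$

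The right sides of (8) and (9) sum to at most $\tau_0|T|$. By a union bound over $T$, the probability that there is no overflow and $S$ is not good for $(I,x)$ is at most

$$\sum_{j\ge1}4r^j2^{-\Lambda j}\le8r2^{-\Lambda}.$$

**3) Bound the excess risk.**

A test associate contains at most $m$ documents. By Step 2, $G_I(S)$ agrees with the subsampled learner on all of them, except with probability $9mr2^{-\Lambda}\le\alpha$. By (1) and two applications of Jensen's inequality,

$$E\,R(f_S)\le E\,R\big(A(z_1,\dots,z_k)\big)+\alpha.\tag{10}$$

Write $Q=(q_1,\dots,q_r)$ and $\psi_Q(z)=E[l(A(z_1,\dots,z_k);z)\mid Q]$. Let $\langle D,\psi\rangle$ denote the integral of $\psi$ against $D$. Given $Q$, the inputs of $A$ are i.i.d. from $\bar D$. By symmetry in the queries and Definition 2,

$$E\langle D_{q_1},\psi_Q\rangle=E\langle\bar D,\psi_Q\rangle\le\inf_{f\in\mathcal F}R(f)+\alpha.\tag{11}$$

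Let $Q'$ be obtained by replacing $q_1$ with an independent query $q'$. This changes $\bar D$ by at most $h/r$ in total variation. Coupling the $k$ inputs gives $\|\psi_Q-\psi_{Q'}\|_\infty\le\alpha kh/r$. Exchanging $q_1$ and $q'$, we get

$$E\langle D_{q'}-D_{q_1},\psi_Q\rangle=\tfrac12E\langle D_{q'}-D_{q_1},\psi_Q-\psi_{Q'}\rangle\le\frac{\alpha h^2k}r.\tag{12}$$

The expectation on the right of (10) equals $E\langle D_{q'},\psi_Q\rangle$. Combining (10), (11) and (12) proves the theorem. □

The result extends to arbitrary sizes.

**Theorem 2.** *Suppose that $\mathcal F$ has a $(k,\alpha)$-learner. Put $d=\alpha^2k$ and $\Lambda=\log_2(9mr/\alpha)$. For all sizes $n_1,\dots,n_r$ and all $h$ such that $W_{d,h}\ge64\Lambda^2/\alpha$,*

$$\tau^*(3\alpha,h)\le\frac{512\Lambda^2}{W_{d,h}}.$$

*Proof.* Order the sizes decreasingly, and choose $s$ to maximize $s\,w_{d,h}(n_s)$. Put $n=n_s$ and $w=w_{d,h}(n)$. Then $W_{d,h}\le sw\sum_{i\le r}1/i\le\Lambda sw$, so $sw\ge64\Lambda/\alpha$. Also,

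$$\frac1w=\max\Big\{\frac{\alpha k}n,\ \sqrt{\frac kn},\ \alpha kh,\ 1\Big\}.\tag{13}$$

It follows that $sn\ge64\Lambda k$ and $s\ge hk$.

If $n\ge\Lambda$, apply Theorem 1 to the first $n$ associates of the $s$ largest queries. The excess risk is at most $3\alpha$. By (13), the bracket in (4) is at most $4\Lambda/w$. The stability is therefore at most $512\Lambda/(sw)\le512\Lambda^2/W_{d,h}$.

If $n<\Lambda$, then $s\ge k$. Take the first associate of each of these $s$ queries, and average $A$ over all ordered $k$-tuples with distinct indices. These associates are i.i.d. from $E_qD_q$, so the excess risk is at most $\alpha$. The stability is at most $\alpha k/s\le n/(sw)\le\Lambda^2/W_{d,h}$. □

### 4.2. Lower Bound

We next show that every term in (3) is necessary.

**Definition 3.** Let $0<\beta\le1$. The class $\mathcal F$ *shatters $d$ contrasts with margin $\beta$* if there are distinct associates $z_a^+,z_a^-$, $a\in[d]$, with two properties.

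1. Every real-valued $f$ satisfies $l(f;z_a^+)+l(f;z_a^-)\ge1$ for all $a$.
2. For each $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ attains equality in all these inequalities and has $l(f;z_a^{\sigma_a})\le(1-\beta)/2$ for all $a$.

For the hinge loss, a contrast is a document pair with its two possible orders. For the absolute loss, it is a document with its two possible labels.

**Theorem 3.** *Suppose that $\mathcal F$ shatters $d$ contrasts with margin $\beta$, and let $\alpha\le\beta/4$. For all sizes $n_1,\dots,n_r$,*

$$\tau^*(\alpha,h)\ge\frac{\beta^2}{12\,W_{d,0}}\quad\text{for every }h,\qquad\quad\tau^*(\alpha,h)\ge\frac{\beta^2}{12\,W_{d,h}}\quad\text{if }h\ge\frac{4\alpha}\beta.$$

*Proof.* Take an algorithm with stability $\tau$ and excess risk at most $\alpha$. Put $b=4\alpha/\beta$. For each $\sigma\in\{\pm1\}^d$ we will use a query distribution whose average $E_qD_q$ is

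$$P_\sigma(z_a^y)=\frac{1+y\sigma_ab}{2d}.$$

**1) Accuracy forces the output to move.**

Let $\phi_a(S)=1-2\min\{1,l(f_S;z_a^+)\}$. This quantity changes by at most $2\tau$ when one block changes. By Definition 3 and $l\ge0$, we have $l(f_S;z_a^y)\ge(1-y\phi_a)/2$. Hence

$$R(f_S)\ge\frac12-\frac b{2d}\sum_a\sigma_a\phi_a(S),\qquad\inf_{f\in\mathcal F}R(f)\le\frac12-\frac{b\beta}2 .$$

Accuracy therefore implies $\frac1d\sum_a\sigma_aE_\sigma\phi_a\ge\beta/2$ for every $\sigma$. Averaging over $\sigma$, we find an index $a$ and sign vectors $\sigma^+,\sigma^-$, differing only at $a$, with
$$E_{\sigma^+}\phi_a-E_{\sigma^-}\phi_a\ge\beta.$$

Let $t_i$ be the total variation distance between the laws of $S_i$ under $\sigma^+$ and $\sigma^-$. Coupling each block maximally gives

$$\beta\le2\tau\sum_it_i.\tag{14}$$

**2) Bound the distances $t_i$.**

Suppose that distributions $P,P'$ differ by exchanging two masses whose difference is $\theta$ and whose sum is at least $1/d$. Then $\mathrm{TV}(P,P')=\theta$. Their squared Hellinger distance satisfies
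$$\mathrm{Hel}^2(P,P')=\tfrac12\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\le d\theta^2.$$
Both quantities are subadditive over products, and $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. Thus

$$\mathrm{TV}(P^n,P'^n)\le\min\{1,\ n\theta,\ \theta\sqrt{2nd}\}.\tag{15}$$

For the first claim, let $D_q=P_\sigma$ for every query. Applying (15) with $\theta=b/d$ gives $t_i\le(4\sqrt2/\beta)\,w_{d,0}(n_i)$.

For the second claim, we have $b\le h$. Let the query be $q=(a,y)$ with probability $(1+y\sigma_ab/h)/(2d)$, and set

$$D_{(a,y)}=(1-h)\,\mathrm{Unif}\{z_1^\pm,\dots,z_d^\pm\}+h\,\delta_{z_a^y}.$$

The heterogeneity is at most $h$, and the average distribution is $P_\sigma$. The two laws of a block of size $n$ differ by the signed measure
$$\frac b{hd}\big(D_{(a,+)}^n-D_{(a,-)}^n\big).$$
Applying (15) with $\theta=h$ gives

$$t_i\le\min\Big\{1,\ \frac b{hd},\ \frac{bn_i}d,\ b\sqrt{\frac{2n_i}d}\Big\}\le\frac{4\sqrt2}\beta\,w_{d,h}(n_i).$$

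Both claims follow from (14), since $8\sqrt2<12$. □

The same proof applies to randomized algorithms, with $l(f_S;z)$ replaced by its expectation over the internal randomness.

## 5. Case Study

We apply the theory to the model classes of RankBoost and of the ranking SVMs.

### 5.1. Optimal Stability for the RankBoost Model Class

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a possibly infinite class of weak rankers with VC dimension $V$. Let $\mathcal F$ be its convex hull. The following learner adapts the construction of Dagan and Feldman (2020) to convex combinations and to associates with several documents.

**Lemma 2.** *For every loss as in Section 3, $\mathcal F$ has a $(k,\alpha)$-learner with $\alpha^2k=O(V\log(2mV/\alpha))$.*

*Proof.* Write $\Gamma=1+V\ln(mk+1)$, and take the least $k$ with $k\ge16\Gamma/\alpha^2$. This $k$ has the stated order. Put $p=\sqrt{\Gamma/k}\le\alpha/4$ and $\lambda=1/\sqrt{\Gamma k}$.

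Retain each of the $k$ associates independently with probability $p$. For each labeling that $\mathcal H$ induces on the retained documents, choose one representative, by a rule that depends only on the retained associates. Over distributions $\mu$ on the representatives, with $f_\mu=\sum_g\mu_gg$, minimize

$$\frac1k\sum_{t=1}^kl(f_\mu;z_t)+\lambda\sum_g\mu_g\ln\mu_g.$$

Output the expectation of the minimizing $f_\mu$ over the retained set.

*Stability.* A replaced associate is retained with probability $p$. Otherwise the representatives are unchanged. Negative entropy is 1-strongly convex in $\ell_1$, so the two minimizers then satisfy

$$4\lambda\|f_\mu-f_{\mu'}\|_\infty^2\le\lambda\|\mu-\mu'\|_1^2\le\frac2k\|f_\mu-f_{\mu'}\|_\infty .$$

Each output score therefore changes by at most $p+1/(2\lambda k)=3p/2$.

*Accuracy.* Fix $g\in\mathcal H$, and consider the set of indices $t$ such that $g$ and its representative disagree somewhere on $z_t$. By Sauer's lemma, there are at most $e^{\Gamma-1}$ possibilities for this set. It contains no retained index. Its size is thus at least $u$ with probability at most $e^{\Gamma-1-pu}$, and its expected size is at most $\Gamma/p$.

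By (1), replacing each component of a fixed $f\in\mathcal F$ by its representative raises the empirical loss by at most $\Gamma/(pk)=p$ in expectation. The regularizer costs at most $\lambda\Gamma=p$. As in (2), the expected generalization gap is at most $3p/2$. The total is $7p/2\le\alpha$. □

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $V\ge2$, $\alpha\le1/4$ and $\Lambda=\ln(2mVr/\alpha)$. For all query sizes, all $h$ and every loss as in Section 3,*

$$\tau^*(\alpha,h)\le\frac{C\Lambda^3}{W_{V,h}}$$

*whenever the right side is at most $\alpha$. For the pairwise hinge loss and the pointwise absolute loss, if $h=0$ or $h\ge4\alpha$, then*

$$\tau^*(\alpha,h)\ge\frac1{36\,W_{V,h}}.$$

*Proof.* Apply Lemma 2 and Theorem 2 with accuracy parameter $\alpha/3$. Replacing $(\alpha,V)$ by $(\alpha/3,O(V\Lambda))$ decreases (3) by a factor of at most $O(\Lambda)$. This gives the upper bound.

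A shattered set of $V$ documents gives $V$ contrasts with margin 1 for the absolute loss. Pairing its elements gives $\lfloor V/2\rfloor\ge V/3$ such contrasts for the hinge loss. Theorem 3 gives the lower bound. □

### 5.2. Stability of Ranking SVM and IRSVM

For the rest of this section, $l$ is the pairwise hinge loss. The class $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space with $K(x,x)\le1$, and $K_x=K(x,\cdot)$.

For the lower bounds we assume that some pair has $\|K_x-K_{x'}\|=1$, as is the case for the linear kernel on the unit ball. This pair is a contrast with margin 1. When $h<4\alpha$, we have $W_{1,0}\le4W_{1,h}$. Theorem 3 therefore gives, for $\alpha\le1/4$ and every $h$,

$$\tau^*(\alpha,h)\ge\frac1{48\,W_{1,h}},\qquad W_{1,h}=\sum_i\min\Big\{\alpha\sqrt{n_i},\ \frac\alpha h,\ 1\Big\}.\tag{16}$$

A *weighted SVM* minimizes $\sum_iv_i\hat L_i(f)+\lambda\|f\|^2$. Here $\lambda>0$ and the probability vector $v$ are fixed before the associates are seen, and may depend on the sizes. Ranking SVM has $v_i\propto n_i$, and IRSVM has $v_i=1/r$. The next theorem shows that no such algorithm gains stability from larger queries.

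**Theorem 5.** *If a weighted SVM has excess risk at most $\alpha\le1/4$ for all query distributions with $h=0$, then its stability satisfies*

$$\tau\ge\min\Big\{\frac12,\ \frac{\max_iv_i}{16\alpha}\Big\}\ge\min\Big\{\frac12,\ \frac1{16\alpha r}\Big\}.$$

*Proof.* Let all associates use the pair above, and let $\bar y$ be their weighted mean label. The solution is $t(K_x-K_{x'})$, where $t$ is $\bar y/(4\lambda)$ clipped to $[-1,1]$. Its loss on label $y$ is $(1-yt)/2$.

For labels of mean 0, symmetry gives $Et=0$. For labels of mean $4\alpha$, accuracy requires $Et\ge1/2$. A monotone coupling of the labels bounds the difference between these expectations by $\alpha/\lambda$. Hence $\lambda\le2\alpha$.

Let $v_i$ be the largest weight. Give every other block a constant label, choosing the signs greedily so that their total contribution to $\bar y$ lies in $[-v_i,v_i]$. Now change block $i$ from all negative to all positive. Then $\bar y$ crosses an interval of length $2v_i$ that contains 0. Thus $t$ changes by at least $\min\{1,v_i/(8\alpha)\}$, and the loss changes by half as much. □

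### 5.3. A Nearly Optimal Ranking SVM

For kernel models, the optimum can be approached by a convex program. Let $0<\alpha\le1$, and put

$$\Lambda_0=4+2\ln\frac1\alpha,\qquad\rho_i=8\min\Big\{1,\ \alpha+h+\sqrt{\frac{\Lambda_0}{n_i}}\Big\},\qquad v_i=\frac{1/\rho_i}{\sum_j1/\rho_j}.$$

The algorithm solves

$$\min_{f,u_1,\dots,u_r\in\mathcal F}\ \sum_{i=1}^rv_i\Big[\hat L_i(u_i)+\rho_i\|u_i-f\|\Big]+\alpha\|f\|^2\tag{17}$$

and outputs $f$. Each query may use its own model $u_i$, at a price proportional to its distance from the common model. This caps the force that the query can exert on $f$. Couplings by an unsquared norm were used for robust multi-task learning by Duan and Wang (2023). After projection onto the span of the training data, (17) is a second-order cone program of polynomial size.

**Theorem 6.** *For all query sizes, algorithm (17) has query-level stability*

$$\tau=\frac1{\alpha\sum_j1/\rho_j}\le\frac{24\sqrt{\Lambda_0}}{W_{1,h}}.$$

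*If the heterogeneity is at most $h$, its excess risk is at most $13\alpha+12\tau$.*

*Proof.* We can write $l(f;z)=(\frac12-\langle f,\xi_z\rangle)_+$, where $\xi_z=y(K_x-K_{x'})/2$ has norm at most 1. Define

$$M_i(f)=\min_{u\in\mathcal F}\big[\hat L_i(u)+\rho_i\|u-f\|\big].$$

This function is convex and $\rho_i$-Lipschitz for every block $S_i$. The output $\hat f$ minimizes $J(f)=\sum_iv_iM_i(f)+\alpha\|f\|^2$ over $\mathcal F$.

**1) Bound the stability.**

Each $v_iM_i$ has Lipschitz constant $v_i\rho_i=\alpha\tau$. If one block changes, strong convexity gives $2\alpha\|\hat f-\hat f'\|^2\le2\alpha\tau\|\hat f-\hat f'\|$. Hence $\|\hat f-\hat f'\|\le\tau$, which also bounds the change in loss. The upper bound on $\tau$ follows from $\rho_i/\alpha\le24\sqrt{\Lambda_0}/w_{1,h}(n_i)$.

**2) Bound $E\,M_i(f)$ from below for fixed $f\in\mathcal F$.**

Write $n=n_i$ and $\rho=\rho_i$, and let

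$$Y=\sup_{u\in\mathcal F}\Big[(R-\hat L_i)(u)-(R-\hat L_i)(f)-\frac\rho2\|u-f\|\Big].$$

We claim that $EY\le\alpha\rho$. If $\rho=8$, then $Y=0$, because $R-\hat L_i$ is 2-Lipschitz.

Otherwise, condition on $q_i$, and put

$$\Delta=L(\cdot\,;q_i)-\hat L_i,\qquad Z_t=\sup_{u\in\mathcal F,\ \|u-f\|\le t}[\Delta(u)-\Delta(f)].$$

The function $R-L(\cdot\,;q_i)$ is $2h$-Lipschitz, and $\rho/2\ge2h+4\sqrt{\Lambda_0/n}$. Splitting $\|u-f\|$ into the ranges $(t/2,t]$ gives

$$Y\le\sum_{t\in\{2,1,1/2,\dots\}}\Big(Z_t-2t\sqrt{\Lambda_0/n}\Big)_+ .$$

Symmetrization and contraction give $EZ_t\le2t/\sqrt n\le t\sqrt{\Lambda_0/n}$. One associate changes $Z_t$ by at most $2t/n$, so McDiarmid's inequality gives $\Pr(Z_t-EZ_t\ge s)\le e^{-ns^2/(2t^2)}$. Therefore

$$EY\le\sum_t\frac t{\sqrt n}\int_{\sqrt{\Lambda_0}}^\infty e^{-s^2/2}\,ds\le\frac{2e^{-\Lambda_0/2}}{\sqrt n}\le\alpha\rho .$$

Since $E\hat L_i(f)=R(f)$, the claim implies

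$$E\,M_i(f)\ge\min_{u\in\mathcal F}\Big[R(u)+\frac{\rho_i}2\|u-f\|\Big]-\alpha\rho_i.\tag{18}$$

**3) Bound the excess risk.**

Let $f^*$ minimize $R_\alpha=R+\alpha\|\cdot\|^2$ over $\mathcal F$, and put $g=R_\alpha-R_\alpha(f^*)$. On $\mathcal F$, the function $g$ is nonnegative and 3-Lipschitz. For $u,f\in\mathcal F$ we have $\|f\|^2\ge\|u\|^2-2\|u-f\|$. Since $8\alpha\le\rho_i\le8$,

$$R(u)+\frac{\rho_i}2\|u-f\|+\alpha\|f\|^2-R_\alpha(f^*)\ \ge\ g(u)+\frac{\rho_i}4\|u-f\|\ \ge\ \frac{\rho_i}{12}\,g(f).\tag{19}$$

Let $\hat f^{(i)}$ be the output when block $i$ is replaced by an independent copy. It has the same law as $\hat f$ and is independent of $M_i$. Step 1 gives $M_i(\hat f)\ge M_i(\hat f^{(i)})-\rho_i\tau$. Applying (18) and (19) at $\hat f^{(i)}$, we obtain

$$E\,J(\hat f)\ge R_\alpha(f^*)+\Big(\sum_iv_i\rho_i\Big)\Big(\frac{E\,g(\hat f)}{12}-\alpha-\tau\Big).$$

On the other hand, $M_i(f^*)\le\hat L_i(f^*)$, so $E\,J(\hat f)\le E\,J(f^*)\le R_\alpha(f^*)$. Hence $E\,g(\hat f)\le12(\alpha+\tau)$. Finally, $R(\hat f)-\inf_{\mathcal F}R\le g(\hat f)+\alpha$. □

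**Remark 1.** When $\tau\le\alpha$, the excess risk of (17) is at most $25\alpha$. Rescaling $\alpha$ and comparing with (16) shows that (17) is optimal within a factor $O(\sqrt{\log(1/\alpha)})$ in this range, for all sizes and all $h$.

For $h=1$, (17) is IRSVM constrained to the unit ball, and it is optimal within a constant factor. For $h=0$ and equal sizes $n\le1/\alpha^2$, it is more stable than every equally accurate weighted SVM by a factor of order $\sqrt{n/\Lambda_0}$.

## 6. Discussion

### 6.1. Query-level Stability

Comparing Ranking SVM with IRSVM suggests that a stable algorithm must count all queries equally. Our results confirm this when queries may be unrelated, since $w_{d,1}(n)=\alpha/d$ for every $n$ and every $d\ge1$. When queries resemble each other, additional judgments buy stability, and they do so on all training sets. The gain is linear in $n$ up to $\min\{d,1/h\}$.

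For kernel models, the resemblance need not be in total variation. The proof of Theorem 6 uses only that each $R-L(\cdot\,;q)$ is $2h$-Lipschitz on $\mathcal F$.

### 6.2. Query-level Generalization Bounds

An analysis based on (2) pays for both the excess risk and the stability coefficient. Let $\varepsilon^*$ be the least value of their maximum over all algorithms.

Consider the hinge loss with $h=0$ and $r$ queries of size $n$. Take $d=V$ for ensembles and $d=1$ for kernel models. By Theorem 4, or by (16) and Theorem 6, $\varepsilon^*$ is determined up to logarithmic factors by the equation $\alpha\,r\,w_{d,0}(n)=1$. Thus

$$\varepsilon^*=\tilde\Theta\left(\min\Big\{1,\ \sqrt{\frac d{rn}}+\frac1{\sqrt r}\Big(\frac dn\Big)^{1/4}+\frac1r\Big\}\right).$$

Empirical risk minimization on the pooled associates has excess risk $O(\sqrt{d/(rn)})$. For $n\le d$, query-level stability can certify this same rate, even though it protects whole queries. For larger $n$, further judgments help only through a fourth root, until the floor $1/r$ is reached. This limitation applies to every algorithm.

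## 7. Conclusions

We have determined, up to logarithmic factors, the best query-level stability compatible with a given accuracy for kernel models and boosted ensembles. The contributions of the queries add up, and the contribution of one query passes through linear, square-root and constant regimes as its size grows. The upper bound applies to any class that has a learner stable in one associate. For kernel models it is attained by a convex program that improves on all size-weighted ranking SVMs.

Several issues remain open.

1. For ensembles with $0<h<4\alpha$, the upper bound involves $W_{V,h}$ and the lower bound involves $W_{V,0}$. These can differ by a factor of order $V$.
2. The general reduction is not computationally efficient, and its output need not belong to $\mathcal F$. We have an efficient algorithm only for kernel models.
3. The algorithms use a known bound on $h$, and the query sizes are fixed independently of the queries. It would be useful to adapt to unknown heterogeneity and to allow sizes that depend on the judgments.
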